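\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{notation}{Notation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gap}{\mathrm{gap}}

\title{Choosing on Endogenous Features:\\ The Regret--Inference Frontier of\\ Instrumental Variable Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bandit algorithms are often run on arms whose features are correlated with the error term, and instrumental variables are the usual remedy. However, an instrument that is valid for every arm need not be valid for the arm that an algorithm selects after looking at the features. We determine what this selection costs. For $K$ i.i.d.\ arms and every bounded, just-identified design with instruments bounded away from zero, we give an explicit formula for the optimal trade-off between regret and the mean squared error of the causal coefficient. A new algorithm, \textit{RankIV}, attains it within a constant factor without knowing the design. For continuous designs, the formula shows that sublinear regret and root-$T$ estimation are incompatible. In the worst case over designs with $K\ge3$, regret $R$ buys a mean squared error of order $T^{-2/K}R^{-(1-2/K)}$, and the minimax regret is of order $T^{(2K-2)/(3K-2)}$. The number of arms thus enters the exponent of the horizon. Two arms give $\sqrt{T\log T}$, independent arms with different laws behave like $K+1$ i.i.d.\ arms, and dependent arms give $T^{2/3}$. These rates are tight up to constants, even with strong instruments that are independent of the errors. We also find the minimax rates under a margin condition and prove that the \textit{RankIV} estimator is asymptotically normal.
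\end{abstract}

\section{Introduction}

Online platforms repeatedly pick one of several candidates, such as a product to promote or a customer to target. The contextual linear bandit is the standard model of this task. In each round the decision-maker sees the features of $K$ arms, plays one, and observes its outcome. In economic applications the features are often endogenous. A seller, for example, sets a price in response to demand shocks that the platform cannot see.

\citet{zhang2022} proposed to use instrumental variables in this model, and set two goals: low regret, and inference on the causal coefficient $\beta_0$. Their $\epsilon$-\textit{BanditIV} algorithm ranks arms by their instruments alone, and is compared with an oracle that does the same. That oracle ignores the part of the features which the instruments do not predict. Whenever this part can change the best arm, it loses a constant amount per round to the usual linear bandit oracle, which plays the arm with the largest $\beta_0'x$.

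To compete with the usual oracle, one has to choose on the endogenous features, and this undermines the instrument. The condition $\E[ze]=0$ concerns the population of arms. It need not hold among the winners, because winning depends on both the instrument and the error. To use the condition, the learner needs outcomes from the whole population, including arms that it already knows to be bad.

We show that the cost of these outcomes depends on how often bad arms win by default. Suppose the arms are i.i.d., and consider the worst fraction $s$ of the population. A greedy learner plays such an arm only when all $K$ arms are of this kind, which happens about $Ts^K$ times. This group therefore contributes an error of about $s/\sqrt{Ts^K}$ to the moment condition. Acting on an estimate with that error can cost $Ts/\sqrt{Ts^K}$, while doubling the sample from the group can cost $Ts^K$. The two costs balance at $T^{(2K-2)/(3K-2)}$. We prove that this is the minimax regret for $K\ge3$.

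The paper makes three contributions.
\begin{itemize}
\item We characterize the trade-off between regret and estimation error design by design (Theorem~\ref{thm:design}). It is governed by an explicit function $V$ of the distribution of arm values. For continuous designs, the two goals above cannot both be met at their usual rates (Corollary~\ref{cor:impossible}).
\item We find the minimax regret and the worst-case trade-off, up to constant factors, for every $K\ge2$, every margin exponent $\alpha\in[0,1]$, and three forms of dependence between arms (Theorems~\ref{thm:minimax} and~\ref{thm:frontier}).
\item We propose \textit{RankIV}, which plays a bad arm only when its rivals are unusually weak. Its importance weights are computed from ranks and are exactly unbiased, although the distribution of the arms is unknown. The estimator yields asymptotically valid confidence intervals (Theorem~\ref{thm:clt}).
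\end{itemize}

Section~\ref{sec:lit} discusses related work and Section~\ref{sec:setting} states the model. Section~\ref{sec:alg} presents the algorithm and the regret results. Section~\ref{sec:inf} treats estimation and inference. All proofs are in the appendices.

\begin{notation}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_4$ for the $L^4$ norm of a random variable, and $u_+=\max(u,0)$. The positive constants $c$ and $C$ depend only on the model parameters $K$, $L$ and $\alpha$ introduced below, and may change from line to line. We write $f\asymp g$ when $cg\le f\le Cg$. Throughout, $T\ge3$.
\end{notation}

\section{Literature review}\label{sec:lit}

Our work relates to (i) bandits with endogeneity, (ii) trade-offs between regret and inference, and (iii) estimation from selected samples.

In the first strand, the closest papers are \citet{zhang2022} and \citet{dellavecchia2023}. The latter obtain $\tilde O(\sqrt T)$ regret with an online two-stage least squares estimator, assuming that the instrument is independent of the error along the observed stream. We assume validity for each arm before selection, and our lower bounds show that this difference changes the rate. \citet{li2021} identified the self-fulfilling bias that arises when actions depend on endogenous covariates. They correct it with instruments in a model where the arms share one covariate vector. \citet{krishnamurthy2018} obtain $\tilde O(\sqrt T)$ regret when the confounder is common to all arms. In our model each arm has its own features and its own error. In \citet{kallus2018}, \citet{zhao2024} and \citet{oprescu2025}, the learner assigns the instrument before the treatment is realized, so the selection studied here does not occur.

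In the second strand, \citet{simchi2023} showed for multi-armed bandits that the product of regret and squared estimation error is at least of constant order. \citet{ma2026} developed a general theory of such bounds for stochastic bandits, based on perturbations whose detection costs regret. Our lower bounds share that principle, but must also account for the information that random menus supply at no cost. With exogenous and sufficiently diverse covariates, that information removes the conflict altogether \citep{bastani2021,duan2024}. We show that under endogeneity it removes only a part, which depends on $K$. For parameters defined by population moments, \citet{guo2026} weight by the inverse probability of the action, which requires a randomized policy. Our weights use the randomness of the rival arms instead.

In the third strand, it is well understood that selection on the treatment biases instrumental variable estimators \citep{elwert2020}, and that vanishing selection probabilities slow down estimation \citep{khan2010}. \citet{menzel2013} and \citet{cherapanamjeri2022} found rates that deteriorate with the number of bidders when a bid distribution is estimated from auction outcomes. Their mechanism is the same as ours, since low bids are seen only when all bids are low. Their goal is estimation alone, whereas our learner pays in regret for what it observes. Finally, the idea of estimating inverse selection probabilities from independent replicates appears in the geometric resampling of \citet{neu2013}. Our unbiasedness proof adapts the backward martingale argument that \citet{storey2004} gave for the Benjamini--Hochberg procedure.

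\section{Problem Setting}\label{sec:setting}

There are $T$ rounds and $K\ge2$ arms. In round $t$ the learner sees a \emph{menu} $\mathbf w_t=(w_{t,1},\dots,w_{t,K})$. Here $w_{t,a}=(z_{t,a},x_{t,a})$ consists of an instrument in $\mathbb R^k$ and a feature vector in $\mathbb R^d$, with $k\ge d$. The learner picks an arm $a_t$ and observes only its outcome $y_{t,a_t}$, where
\[
y_{t,a}=\beta_0'x_{t,a}+e_{t,a}.
\]
The collections $(w_{t,a},e_{t,a})_{a\le K}$ are i.i.d.\ over $t$, and we drop $t$ when it plays no role. An \emph{instance} consists of their law and of $\beta_0$. The \emph{design} is the law of the menu. Fix a known constant $L\ge10$.

\begin{assumption}\label{asm:bound}
For every $a$, we have $\|z_a\|,\|x_a\|,\|\beta_0\|\le L$ and $\E[e_a^4\mid\mathbf w]\le L^4$.
\end{assumption}
\begin{assumption}\label{asm:iv}
For every $a$, we have $\E[z_ae_a]=0$, and the smallest singular value of $A_a=\E[z_ax_a']$ is at least $1/L$.
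\end{assumption}
\begin{assumption}\label{asm:margin}
For some $\alpha\in[0,1]$, all $a\ne a'$ and all $h>0$, we have $\Pp(0<|\beta_0'(x_a-x_{a'})|\le h)\le Lh^\alpha$.
\end{assumption}

These assumptions are in force throughout. Assumption~\ref{asm:iv} says that the instruments are valid and strong. We do not model the first stage or the dependence between $e_a$ and $x_a$. Assumption~\ref{asm:margin} is vacuous for $\alpha=0$, and for $\alpha=1$ it is the usual margin condition \citep{goldenshluger2013}.

Write $\gap_a(\beta)=\max_{a'}\beta'x_{a'}-\beta'x_a$. The regret is
\[
R_T=\E\sum_{t=1}^T\Big(\max_a\beta_0'x_{t,a}-\beta_0'x_{t,a_t}\Big).
\]
This is the standard linear bandit regret, and it measures the causal effect forgone. It is the right criterion when $e_{t,a}$ is a baseline that accrues whether or not arm $a$ is played, as in incremental advertising, or when it is an error of measurement. Remark~\ref{rem:payoff} discusses the case where the error is part of the payoff.

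We consider three classes of instances, and attach an index $\kappa$ to each.
\begin{itemize}
\item[I.] The pairs $(w_a,e_a)$ are i.i.d.\ across arms. Here $\kappa=K$.
\item[II.] They are independent across arms. Here $\kappa=K+1$.
\item[III.] Their dependence across arms is unrestricted. Here $\kappa=\infty$.
\end{itemize}
Each class includes all dimensions $k\ge d$. Our worst-case lower bounds use $k=d=2$.

The following quantity measures the difficulty of a design with independent arms.

\begin{definition}[Variance factor]
Fix $\eta\in(0,1]$, a unit vector $b$ and an arm $j$. Call $m_j=\max_{a\ne j}b'x_a$ the \emph{rival value}, and let $Q_j(p)=\inf\{m:\Pp(m_j\le m)\ge p\}$. Define
\begin{gather*}
p_j(v)=\max\big\{p\in(0,1]:\ p^2\,(Q_j(p)-v)_+\le\eta\big\},\\
V_j(\eta;b)=\E\Big[\frac1{p_j(b'x_j)}\Big],\qquad
V(\eta)=\sup_{\|b\|=1}\ \min_j\ V_j(\eta;b).
\end{gather*}
\end{definition}

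The cheapest way to observe an arm of value $v$ with probability $p$ is to play it when its rival value lies in the lowest fraction $p$. This costs at most $p(Q_j(p)-v)_+$ and inflates the variance by $1/p$. The choice $p_j(v)$ balances the two when one unit of variance is worth $\eta$ units of regret.

\section{RankIV Algorithm}\label{sec:alg}

Algorithm~\ref{alg} has one tuning parameter, the price $\eta\in[0,1]$. Put $\eta_t=\max(\eta,1/t)$. The algorithm runs in epochs of doubling length. Within an epoch it ranks arms by $b'x$, where $b$ is the direction of the latest estimate. To play \emph{greedily} is to play an arm with the largest $b'x$.

\textbf{Ranks:} An epoch is divided into blocks of $M$ \emph{reference} rounds followed by $M$ \emph{working} rounds. For an arm $j$, let $m_{(1)}\le\dots\le m_{(M)}$ be its rival values in the reference rounds. Rival values carry independent uniform tags that break ties among them, and $\prec$ denotes the resulting order. In a working round $t$, set
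\begin{equation}\label{eq:N}
N_{t,j}=\max\Big(\{1\}\cup\big\{i\le M:\ i^2\,(m_{(i)}-b'x_{t,j})_+\le1\big\}\Big).
\end{equation}
The ratio $N_{t,j}/M$ is an empirical version of $p_j(b'x_{t,j})$.

\textbf{Execution:} Pilot blocks select the arm $j$ that is easiest to observe. In the main blocks, arm $j$ is played whenever its current rival value falls below the $N_{t,j}$-th reference value. All other decisions are greedy.

\textbf{Estimation:} The rounds selected by this comparison receive weight $(M+1)/N_{t,j}$. The estimate fits the weighted moment condition by least squares. We write $\hat\beta_T$ for the estimate held after $T$ rounds.

\begin{algorithm}[t]
\small
\caption{RankIV}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $\eta\in[0,1]$. Play 16 rounds arbitrarily and set $\hat\beta=0$.
\For{$n=16,32,64,\dots$ (the epoch consists of rounds $n+1,\dots,2n$)}
\State Set $b=\hat\beta/\|\hat\beta\|$ (any unit vector if $\hat\beta=0$), $M=\lfloor\eta_n^{-1/2}\rfloor$ and $B=\lfloor n/(4M)\rfloor$.
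\State Play $B$ pilot blocks greedily. Let $\hat u_a$ be the mean of $1/N_{t,a}$ over their working rounds.
\State Choose $j\in\arg\min_a\hat u_a$.
\For{main blocks $i=1,\dots,B$}
\State Play the $M$ reference rounds greedily.
\For{each of the $M$ working rounds $t$}
\State If $m_{t,j}\prec m_{(N_{t,j})}$, play $j$ and set $\omega_t=(M+1)/N_{t,j}$.
\State Otherwise play greedily and set $\omega_t=0$.
\EndFor
\State Set $\hat A_i=M^{-1}\sum_t\omega_tz_{t,j}x_{t,j}'$ and $\hat\mu_i=M^{-1}\sum_t\omega_tz_{t,j}y_{t,j}$.
\EndFor
\State Play the remaining rounds greedily. Set $\hat A=B^{-1}\sum_i\hat A_i$ and $\hat\mu=B^{-1}\sum_i\hat\mu_i$.
\State Update $\hat\beta\in\arg\min_{\|\beta\|\le L}\|\hat\mu-\hat A\beta\|$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

We first bound the regret in terms of the design, and then give the minimax rates.

\begin{theorem}\label{thm:regret}
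On every instance with independent arms, RankIV satisfies
\[
R_T\le C\sum_{t=1}^T\bigg[\eta V(\eta_t)+\Big(\frac{V(\eta_t)}t\Big)^{(1+\alpha)/2}\bigg].
\]
\end{theorem}

\begin{theorem}[Minimax regret]\label{thm:minimax}
Let $\gamma=\frac2{1+\alpha}-\frac2\kappa$. In each of the classes I, II and III, the infimum over algorithms of the worst-case regret lies between $cR_T^*$ and $CR_T^*$, where
\[
R_T^*=\begin{cases}
T^{\gamma/(1+\gamma)},&3\le\kappa\le\infty,\\
T^{(1-\alpha)/2}(\log T)^{(1+\alpha)/2},&\kappa=2,\ \alpha<1,\\
(\log T)^2,&\kappa=2,\ \alpha=1.
\end{cases}
\]
RankIV with a suitable $\eta$ attains this rate in classes I and II.
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
&$\kappa=2$&$\kappa=3$&$\kappa=4$&$\kappa\ge3$&$\kappa=\infty$\\
\midrule
$\alpha=0$&$\sqrt{T\log T}$&$T^{4/7}$&$T^{3/5}$&$T^{(2\kappa-2)/(3\kappa-2)}$&$T^{2/3}$\\
$\alpha=1$&$(\log T)^2$&$T^{1/4}$&$T^{1/3}$&$T^{(\kappa-2)/(2\kappa-2)}$&$T^{1/2}$\\
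\bottomrule
\end{tabular}
\caption{Minimax regret. With conditionally mean-zero sub-Gaussian errors, $\tilde O(\sqrt T)$ is attainable for every $K$ \citep{abbasi2011}.}
\end{table}

\begin{remark}\label{rem:strong}
Better instruments do not remove the lower bounds. We prove them with conditionally Gaussian errors that satisfy $\E[e_a\mid z_1,\dots,z_K]=0$. Except for the $(\log T)^2$ bound, we also prove them with errors that have exponential tails and are independent of the instruments. In the hard instances of class I with $K\ge3$ and $\alpha>0$, the feature equals the instrument with probability tending to one.
\end{remark}

\begin{remark}
When $\alpha=1$, no tuning is needed. With $\eta=0$, Theorem~\ref{thm:regret} gives $R_T\le C\sum_{t\le T}V(1/t)/t$. By Lemma~\ref{lem:V}(c), this is minimax optimal in classes I and II simultaneously.
\end{remark}

The upper bounds rest on two lemmas about a single main block. In both, the arms are independent, $b$ and $j$ are fixed, $M=\lfloor\eta^{-1/2}\rfloor$ for some $\eta\in(0,1]$, and $p=p_j(b'x_j)$.

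\begin{lemma}[Rank weights]\label{lem:weights}
In a working round $t$, conditionally on $(w_{t,j},e_{t,j})$,
\[
\E\,\omega_t=1,\qquad \E\,\omega_t^2\asymp\frac1p,\qquad \E\frac1{N_{t,j}}\asymp\frac1{Mp}.
\]
Moreover, the arm played satisfies $\gap_{a_t}(b)\le2L\eta\,\omega_t^2$.
\end{lemma}

\begin{lemma}[Block averages]\label{lem:block}
Let $h=h(w_j,e_j)$ be real with $\E h^4<\infty$, and let $S=M^{-1}\sum_t\omega_th(w_{t,j},e_{t,j})$, summed over the working rounds. Then $\E S=\E h$ and
\[
\E(S-\E h)^r\le\frac CM\,\E\frac{h^r}p\qquad(r=2,4).
\]
If $\E h=0$, then also $\E S^2\ge cM^{-1}\E[h^2/p]$.
\end{lemma}

\section{Inference and Confidence Intervals}\label{sec:inf}

We now bound the estimation error, show that the resulting trade-off is optimal, and construct confidence intervals.

\begin{proposition}\label{prop:mse}
On every instance with independent arms, RankIV satisfies
\[
\E\|\hat\beta_T-\beta_0\|^2\le C\,V(\eta_T)/T.
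\]
\end{proposition}

For a design $P$ with i.i.d.\ arms, let $\mathcal E(P)$ be the set of class I instances with design $P$ that satisfy Assumptions~\ref{asm:bound} and~\ref{asm:iv} and have $1/2\le\|\beta_0\|\le2$. We trace the trade-off through the weighted loss
\[
\mathcal L_\eta=\sup_{\mathcal E(P)}\Big\{R_T+\eta T^2\,\E\|\hat\beta_T-\beta_0\|^2\Big\}.
\]

\begin{theorem}[Optimal trade-off for every design]\label{thm:design}
Let $P$ be any design with i.i.d.\ arms such that $\mathcal E(P)$ is nonempty, $k=d$ and $\|z_a\|\ge1/L$. Let $1/T\le\eta\le1$.
\begin{itemize}
\item[(a)] Every algorithm and estimator, even with knowledge of $P$, has $\mathcal L_\eta\ge c\,\eta TV(\eta)$.
\item[(b)] RankIV has $\mathcal L_\eta\le C\,\eta TV(\eta)$ whenever $\eta\ge(TV(\eta))^{-1/2}$. If all instances in $\mathcal E(P)$ satisfy Assumption~\ref{asm:margin} with $\alpha=1$, the same holds whenever $\eta\ge(\log T)/T$.
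\end{itemize}
\end{theorem}

The constants do not depend on $P$. The condition on $\|z_a\|$ holds, for example, when the instruments include an intercept. The conditions in (b) ensure that the allowance $\eta TV(\eta)$ covers the regret of acting on an estimated coefficient.

\begin{corollary}\label{cor:impossible}
In the setting of Theorem~\ref{thm:design}, suppose that $b'x_a$ has a continuous distribution for some unit vector $b$. If a sequence of algorithms has $\sup_{\mathcal E(P)}R_T=o(T)$, then every sequence of estimators has $\sup_{\mathcal E(P)}T\,\E\|\hat\beta_T-\beta_0\|^2\to\infty$.
\end{corollary}

To state the worst-case trade-off, define for $\rho\in(0,1]$
\[
\Lambda(\rho)=\rho^{-(1-2/\kappa)}\quad(3\le\kappa\le\infty),\qquad
\Lambda(\rho)=1+\log(1/\rho)\quad(\kappa=2).
\]

\begin{theorem}[Worst-case frontier]\label{thm:frontier}
Fix one of the classes I, II and III.
\begin{itemize}
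\item[(a)] Let $1\le R\le T$. If an algorithm has worst-case regret at most $R$, then every estimator based on its data has worst-case mean squared error at least $c\,\Lambda(R/T)/T$.
\item[(b)] Let $R_T^*\le R\le T$. Some algorithm has worst-case regret at most $CR$ and worst-case mean squared error at most $C\,\Lambda(R/T)/T$. In classes I and II it is RankIV with $\eta=(R/T)/\Lambda(R/T)$.
\end{itemize}
\end{theorem}

For $\kappa=\infty$ the error is of order $1/R$, which is the law found by \citet{simchi2023} for multi-armed bandits. For finite $\kappa\ge3$ it is a weighted geometric mean of $1/R$ and the parametric rate $1/T$.

\begin{remark}\label{rem:payoff}
The proofs of Theorems~\ref{thm:design}(a) and~\ref{thm:frontier}(a) use the regret only at an instance whose errors are independent of the menu. These bounds therefore remain valid if the error counts as part of the payoff and regret is measured against $\max_a\E[y_a\mid\mathbf w]$. Our upper bounds and Theorem~\ref{thm:minimax} concern $R_T$ as defined in Section~\ref{sec:setting}.
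\end{remark}

For a unit vector $\lambda\in\mathbb R^d$, use the last completed epoch to compute
\[
\hat\varphi=\hat A(\hat A'\hat A)^{-1}\lambda,\qquad
\hat\sigma^2=\frac1{B^2}\sum_{i=1}^B\big(\hat\varphi'(\hat\mu_i-\hat A_i\hat\beta_T)\big)^2 .
\]
This is the sandwich variance estimator, clustered by block.

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Let $T\to\infty$ and $\eta T\to\infty$. Along any sequence of instances with independent arms, $\|\beta_0\|\le L-1$ and $\E[e_a^2\mid\mathbf w]\ge1/L$ for all $a$, RankIV satisfies
\[
\frac{\lambda'(\hat\beta_T-\beta_0)}{\hat\sigma}\xrightarrow{d}\mathcal N(0,1),\qquad
\hat\sigma=O_p\Big(\sqrt{V(\eta)/T}\Big).
\]
\end{theorem}

Hence $\lambda'\hat\beta_T\pm1.96\,\hat\sigma$ is an asymptotic 95\% confidence interval. The theorem does not require the policy to converge. For $\alpha<1$, the price that attains the minimax regret satisfies $\eta T\to\infty$, so a single run gives both minimax regret and valid intervals.

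\section{Conclusion}

A learner who chooses on endogenous features must keep observing bad arms in order to use its instruments. We have determined the cost of doing so. With independent arms, weak menus supply part of the required data, and a rank-based rule buys the rest at the optimal rate. Our design-by-design lower bound is limited to i.i.d.\ arms and just-identified moment conditions. Extending it to over-identified models, and finding the exact constants, remain open.

\section*{Appendix}

Appendix A proves the results stated above, using two auxiliary lemmas from Appendix B. We represent a rival value as $m=Q_j(U)$, where $U=H(m-)+\xi\,(H(m)-H(m-))$, $H$ is its distribution function and $\xi$ is its tag. Then $U$ is uniform on $(0,1)$, and $\prec$ agrees almost surely with the order of the $U$'s. When the arms are independent, $U$ is independent of $(w_j,e_j)$.

\subsection*{Appendix A. Proof of Main Results}

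\begin{proof}[\textbf{Proof of Lemma~\ref{lem:weights}}]
Condition on $(w_{t,j},e_{t,j})$, drop subscripts, and put $v=b'x$ and $\nu=Mp$. We have $1/4\le M^2\eta\le1$, so $\nu\ge c$ by Lemma~\ref{lem:V}(a). Let $U_{(1)}<\dots<U_{(M)}$ represent the reference values, put $U_{(M+1)}=1$, and define
\[
X_i=(M+1)U_{(i)}/i .
\]
The Beta moments give $\E X_i^r\le r!$ for positive integers $r$. Given the reference values, $\omega$ equals $(M+1)/N$ with probability $U_{(N)}$ and is zero otherwise. Its conditional mean is therefore $X_N$, and its conditional second moment is $(M+1)X_N/N$.

\emph{Step 1: the mean.} For $2\le i\le M+1$, the ratio $U_{(i-1)}/U_{(i)}$ is independent of $\mathcal G_i=\sigma(U_{(i)},\dots,U_{(M+1)})$ and is distributed as the maximum of $i-1$ uniforms. So $X_{i-1}/X_i-1$ is independent of $\mathcal G_i$, has mean zero, and has $L^4$ norm at most $C/i$. By \eqref{eq:N}, the event $\{N<i\}$ belongs to $\mathcal G_i$. Since $X_{M+1}=1$,
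\[
X_N-1=\sum_{i=2}^{M+1}d_i,\qquad d_i=(X_{i-1}-X_i)\one\{N<i\},
\]
and the $d_i$ are martingale differences as $i$ decreases. Thus $\E\omega=\E X_N=1$.

\emph{Step 2: upper bounds.} If $i\le\nu$ and $U_{(i)}\le p$, then
\[
i^2(m_{(i)}-v)_+\le M^2p^2(Q(p)-v)_+\le M^2\eta\le1,
\]
so $N\ge i$. Hence $\{N<i\}\subseteq\{X_i>\nu/i\}$ for $i\le\nu$. Markov's inequality now gives, for all $i$,
\[
\Pp(N<i)\le\min(1,2i^2/\nu^2),\qquad \|X_i\one\{N<i\}\|_4\le C\min(1,i/\nu).
\]
In particular $\|d_i\|_4\le C\min(1/i,1/\nu)$. The square function inequality of \citet{burkholder1973} states that $\E(\sum d_i)^4\le C\,\E(\sum d_i^2)^2$. Together with Minkowski's inequality it yields
\begin{equation}\label{eq:X}
\|X_N-1\|_4^2\le C\sum_i\|d_i\|_4^2\le C/\nu .
\end{equation}
By telescoping,
\begin{equation}\label{eq:invN}
\E\frac1N=\frac1{M+1}+\sum_{i=2}^{M+1}\frac{\Pp(N<i)}{i(i-1)}\le\frac C\nu .
\end{equation}
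Since $X_N\le(X_N-1)^2+2$, we obtain $\E\omega^2=(M+1)\E[X_N/N]\le CM/\nu=C/p$.

\emph{Step 3: lower bounds.} If $U_{(i)}>p$ and $i>2\nu$, Lemma~\ref{lem:V}(b) gives $i^2(m_{(i)}-v)>4M^2\eta\ge1$. So either $U_{(N)}\le p$ or $N\le i_0:=\min(M,\lceil2\nu\rceil)$. The expected number of reference values with $U\le p$ is $\nu$. Therefore
\[
\E N\le\nu+i_0\le C\nu,\qquad \Pp(\omega>0)=\E U_{(N)}\le p+\frac{i_0}{M+1}\le Cp .
\]
Jensen's inequality gives $\E[1/N]\ge c/\nu$. Cauchy--Schwarz gives $1=(\E\omega)^2\le\E\omega^2\,\Pp(\omega>0)$, so $\E\omega^2\ge c/p$.

\emph{Step 4: the gap.} If $\omega=0$, the play is greedy and the gap is zero. Otherwise the gap is at most $(m_{(N)}-v)_+$. This is at most $1/N^2$ if $N\ge2$, and at most $2L$ in any case. So it is at most $2L/N^2=2L\omega^2/(M+1)^2\le2L\eta\omega^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:block}}]
Lemma~\ref{lem:weights} gives $\E S=\E h$. Given the reference values $\mathcal R$, the summands of $S$ are i.i.d.\ with mean $\bar h=\E[X_Nh\mid\mathcal R]$. By Jensen's inequality, \eqref{eq:X} and $\nu\ge c$,
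\[
\E(\bar h-\E h)^r\le\E[(X_N-1)^rh^r]\le C\,\E[h^r/\nu]\qquad(r=2,4).
\]
Next, $\E(S-\bar h)^2\le M^{-1}\E[\omega^2h^2]\le C\,\E[h^2/\nu]$. Expanding the fourth power of an i.i.d.\ sum gives
\[
\E(S-\bar h)^4\le3M^{-2}\,\E\big(\E[\omega^2h^2\mid\mathcal R]\big)^2+16M^{-3}\,\E[\omega^4h^4].
\]
By Jensen's inequality, the first term is at most $C\,\E[h^4X_N^2/N^2]$. Since $X_N^2/N^2\le2(X_N-1)^2+2/N$, it is at most $C\,\E[h^4/\nu]$ by \eqref{eq:X} and \eqref{eq:invN}. The second term obeys the same bound because $\omega\le M+1$. This proves the upper bounds.

Finally, each cross product in $(\sum_t\omega_th_t)^2$ has mean $\E\bar h^2\ge0$. Hence $\E S^2\ge M^{-1}\E[\omega^2h^2]\ge cM^{-1}\E[h^2/p]$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:mse}}]
Consider the epoch that starts after round $n$, and condition on the past. Since $M\le\sqrt n\le n/4$, we have $MB\ge n/8$ and $M/B\le8$. Write $V_a=V_a(\eta_n;b)$.

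Each $\hat u_a$ is an average of $B$ i.i.d.\ variables in $[0,1]$. By Lemma~\ref{lem:weights}, their mean satisfies $u_a\asymp V_a/M$. The inequality $u_a-2\hat u_a\le(\hat u_a-u_a)^2/u_a$ gives $\E(u_a-2\hat u_a)_+\le1/B$. As $j$ minimizes $\hat u_a$, it follows that $\E u_j\le2\min_au_a+K/B$. Since $V\ge1$,
\begin{equation}\label{eq:select}
\E V_j\le C\big(\min_aV_a+M/B\big)\le CV(\eta_n).
\end{equation}

Now condition also on the pilot blocks, so that the main blocks are i.i.d. Apply Lemma~\ref{lem:block} to each coordinate of $z_je_j$ and of $z_jx_j'$. Since $\E[z_je_j]=0$,
\begin{equation}\label{eq:moments}
\E\|\hat\mu-\hat A\beta_0\|^2+\E\|\hat A-A_j\|^2\le\frac{CV_j}{MB}.
\end{equation}
The definition of $\hat\beta$ gives $\|\hat A(\hat\beta-\beta_0)\|\le2\|\hat\mu-\hat A\beta_0\|$. Thus
\[
\|\hat\beta-\beta_0\|/L\le\|A_j(\hat\beta-\beta_0)\|\le2\|\hat\mu-\hat A\beta_0\|+2L\|\hat A-A_j\|.
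\]
By \eqref{eq:select} and \eqref{eq:moments}, the new estimate has mean squared error at most $CV(\eta_n)/n$. For $T\ge32$, the last completed epoch has $T/4<n\le T$, and $V(\eta_n)\le V(\eta_T)$ by Lemma~\ref{lem:V}(a). For $T<32$ the claim is trivial.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:regret}}]
The first 16 rounds cost at most $C$. Consider a round $t\in(n,2n]$, let $\hat\beta=\hat\beta_n$ be the estimate in use, and put $h=2L\|\hat\beta-\beta_0\|$. Every arm satisfies $\gap_a(\beta_0)\le\gap_a(\hat\beta)+h$. If $\gap_a(\beta_0)>2h$, this implies $\gap_a(\beta_0)\le2\gap_a(\hat\beta)\le2L\gap_a(b)$. Hence
\[
\gap_{a_t}(\beta_0)\le2L\gap_{a_t}(b)+2h\sum_{a\ne a'}\one\{0<|\beta_0'(x_{t,a}-x_{t,a'})|\le2h\}.
\]
The first term vanishes outside the working rounds of main blocks. In those rounds its mean is at most $C\eta_nV(\eta_n)$, by Lemma~\ref{lem:weights} and \eqref{eq:select}. The menu is independent of $h$, so the second term has mean at most $C\,\E h^{1+\alpha}$. By Jensen's inequality and Proposition~\ref{prop:mse}, this is at most $C(V(\eta_n)/n)^{(1+\alpha)/2}$.

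Now use $V(\eta_n)\le V(\eta_t)$, $n\ge t/2$ and $\eta_n\le\eta+2/t$. Lemma~\ref{lem:V}(a) gives $V(\eta_t)/t\le C$, so $V(\eta_t)/t\le C(V(\eta_t)/t)^{(1+\alpha)/2}$. Summing over $t$ proves the theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:design}}]
(a) Since the arms are i.i.d., $p_j$ and $V_j$ do not depend on $j$, and $A_a=A$ for all $a$. Choose a unit vector $b$ with $V_b:=V_1(\eta;b)\ge V(\eta)/2$, and write $p(w)=p_1(b'x)$. Let instance 0 have coefficient $b$ and standard normal errors independent of the menu. If its regret exceeds $\eta TV_b$, we are done. Assume that it does not.

Let $U_a$ represent the rival value of arm $a$. If $U_a>p(w_a)$, Lemma~\ref{lem:V}(b) gives $p(w_a)^{-2}\le\gap_a(b)/\eta$. So every arm $a$ satisfies
\[
p(w_a)^{-2}\le\frac{\gap_a(b)}\eta+\sum_{a'=1}^K\frac{\one\{U_{a'}\le p(w_{a'})\}}{p(w_{a'})^2}.
\]
Each term of the sum has mean $V_b$. Consequently
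\begin{equation}\label{eq:budget}
\sum_{t=1}^T\E_0\,p(w_{t,a_t})^{-2}\le(K+1)TV_b .
\end{equation}

The matrix $\E[zz'/p(w)]$ has trace of order $V_b$, because $1/L\le\|z\|\le L$. Also $d/L^2\le\|A\|^2\le L^4$, so $d\le L^6$. The largest eigenvalue $\sigma$ of this matrix therefore satisfies $\sigma\asymp V_b$. Let $\psi$ be a corresponding unit eigenvector. For a small constant $c_0$, put
\[
\tau=\frac{c_0}{\sqrt{TV_b}},\qquad g(w)=\frac{\tau\,\psi'z}{p(w)},\qquad \delta=\tau\sigma A^{-1}\psi .
\]
Let instance 1 have design $P$, coefficient $b+\delta$, and outcomes $y_a=b'x_a+g(w_a)+\mathcal N(0,1)$. Its error is $g(w_a)-\delta'x_a+\mathcal N(0,1)$, so
\[
\E[z_ae_a]=\tau\sigma\psi-A\delta=0 .
\]
We have $\|\delta\|^2\asymp c_0^2V_b/T$. Lemma~\ref{lem:V}(a) and $\eta T\ge1$ give $\|\delta\|\le Cc_0$ and $|g|\le Cc_0$. So instance 1 belongs to $\mathcal E(P)$ when $c_0$ is small. Playing arm $a$ contributes divergence $g(w_a)^2/2$, and by \eqref{eq:budget} the total is at most $Cc_0^2\le1/8$. Lemma~\ref{lem:two}(a) shows that one of the two instances has mean squared error at least $cV_b/T$. This proves (a).

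(b) Proposition~\ref{prop:mse} bounds the estimation term by $C\eta TV(\eta)$. Theorem~\ref{thm:regret} with $\alpha=0$ gives $R_T\le C\eta TV(\eta)+C\sqrt{TV(\eta)}$. With $\alpha=1$ it gives $R_T\le C\eta TV(\eta)+CV(\eta)\log T$. Under the respective condition on $\eta$, the first term dominates.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:impossible}}]
For each fixed $\eta$, divide the bound in Theorem~\ref{thm:design}(a) by $\eta T$ to get
\[
\liminf_{T\to\infty}\ \sup_{\mathcal E(P)}T\,\E\|\hat\beta_T-\beta_0\|^2\ge cV(\eta).
\]
Let $F$ be the distribution function of $b'x_a$, so that $F(b'x_a)$ is uniform. As $\eta\downarrow0$, Lemma~\ref{lem:V}(a) gives $p_1(v)\downarrow F(v)^{K-1}$. By monotone convergence, $V_1(\eta;b)\uparrow\int_0^1q^{1-K}dq=\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of the upper bounds in Theorems~\ref{thm:minimax} and~\ref{thm:frontier}}]
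In classes I and II we have $V\le C\bar V$, with $\bar V$ as in Lemma~\ref{lem:V}(c). In class III put $\bar V(\eta)=\eta^{-1/2}$ and replace the blocks by forced exploration. In every round of an epoch, play arm 1 with probability $\sqrt{\eta_n}$ and give it weight $\eta_n^{-1/2}$. Otherwise play greedily with weight zero. Average the weighted moments over the epoch. The left side of \eqref{eq:moments} is then at most $C\bar V(\eta_n)/n$, and $\E\gap_{a_t}(b)\le C\eta_n\bar V(\eta_n)$. So Proposition~\ref{prop:mse} and Theorem~\ref{thm:regret} hold, by the same proofs, with $\bar V$ in place of $V$.

Let $\rho=R/T$ and $\eta=\rho/\Lambda(\rho)$. Substitution gives $\bar V(\eta)\le2\Lambda(\rho)$. Hence the mean squared error is at most $C\Lambda(\rho)/T$, and
\[
R_T\le CR+C\sum_{t=1}^T\Big(\frac{\min\{\Lambda(\rho),\bar V(1/t)\}}t\Big)^{(1+\alpha)/2}.
\]
If $\alpha=1$, the sum is at most $\sum_t\bar V(1/t)/t\le CR_T^*$. If $\alpha<1$, it is at most $CT(\Lambda(\rho)/T)^{(1+\alpha)/2}$. Direct substitution shows that
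\begin{equation}\label{eq:fixed}
T\Big(\frac{\Lambda(R_T^*/T)}T\Big)^{(1+\alpha)/2}\asymp R_T^*\qquad\text{unless }(\kappa,\alpha)=(2,1).
\end{equation}
Since $\Lambda$ is decreasing and $R\ge R_T^*$, the sum is again at most $CR_T^*$. This proves Theorem~\ref{thm:frontier}(b). Taking $R=R_T^*$ gives the upper bound in Theorem~\ref{thm:minimax}.
\end{proof}

\begin{proof}[\textbf{Proof of the lower bounds in Theorems~\ref{thm:minimax} and~\ref{thm:frontier}}]
Let $1\le R\le T$ and $\rho=R/T$. For a small constant $c_0\le1/5$, put
\[
\delta=c_0\sqrt{\Lambda(\rho)/T},\qquad r=\delta^\alpha/4 .
\]
Since $\Lambda(\rho)\le1/\rho\le T$, we have $\delta\le c_0$.

\emph{Step 1: the designs.} Let $\iota_1,\iota_2$ be the standard basis of $\mathbb R^2$. Each $z_a$ is uniform on $\{\iota_1,\iota_2\}$, and each arm has a dose $D_a\in[0,2]$. These variables are all independent, except as stated in case (C). Set $x_a=\iota_1$ if $z_a=\iota_1$, and $x_a=D_a\iota_2$ otherwise. The two coefficients are
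\[
\beta^{(0)}=\big(1,\tfrac{1-\delta}2\big)',\qquad \beta^{(1)}=\big(1,\tfrac{1+\delta}2\big)'.
\]
Their second coordinates lie in $[2/5,3/5]$. We specify the doses together with functions $g_a\ge0$ that satisfy $\E g_a(D_a)=1$. In cases (A)--(C), $s=\rho^{1/\kappa}/2$.
\begin{itemize}
\item[(A)] Class I, $K\ge3$. The dose equals $0,1,2$ with probabilities $s,\,1-s-r,\,r$, and $g_a(D)=\one\{D=0\}/s$.
\item[(B)] Class II. Arms $1,\dots,K-1$ are as in (A). Arm $K$ has $D_K=1/2$ and $g_K=1$.
\item[(C)] Class III. The doses and $g_a$ are as in (A), with $s=1/2$, and $z_2$ is the basis vector different from $z_1$.
\item[(D)] Class I, $K=2$. The dose equals $2$ with probability $r$, and is otherwise uniform on $[0,1]$. With $s=\rho^{1/3}$ and $\ell=1+\log(1/s)$,
\[
g_a(D)=\frac{\one\{D\le1\}}{(1-r)\,\ell\,\max(D,s)}.
\]
\end{itemize}
Write $G_a=g_a(D_a)\one\{z_a=\iota_2\}$, which is a function of $w_a$. Since $\rho T\ge1$, and $\ell\asymp\Lambda(\rho)$ in (D), we have $\delta\sup g_a\le Cc_0$ in every case.

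Here $A_a=\mathrm{diag}(1/2,\E D_a/2)$ and $\E D_a\ge1/2$, so the instruments are strong. Consider Assumption~\ref{asm:margin}, for which it suffices to take $h<1/5$. The features $\iota_1$ and $2\iota_2$ differ in value by $\delta$, and a given pair of arms has these features with probability at most $r\le\delta^\alpha$. All other nonzero differences between atoms are at least $1/5$. The continuous part in (D) contributes at most $5h$. So the assumption holds for both coefficients.

\emph{Step 2: the errors.} Given the menu, errors are independent across arms, and the law of $e_a$ depends only on $w_a$. We give two versions.

In the Gaussian version, $y_a=\beta^{(0)\prime}x_a+\mathcal N(0,1)$ in instance 0, and instance 1 adds $\delta\,\E[D_a]\,G_a$ to the outcome. When $z_a=\iota_2$, the error in instance 1 has mean $\delta(\E[D_a]g_a(D_a)-D_a)$ given $D_a$, which averages to zero. So both instances have $\E[e_a\mid z_1,\dots,z_K]=0$.

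In the second version, let $f(u)=\exp(-|u|)/2$. In instance 0, and in instance 1 when $z_a=\iota_1$, the error has density $f$. In instance 1, given $z_a=\iota_2$ and $D_a=D$, it has density
\[
f(u+\delta D)+g_a(D)f_a^\circ(u),\qquad f_a^\circ(u)=f(u)-\E f(u+\delta D_a).
\]
We have $\int f_a^\circ=0$ and $|f_a^\circ(u)|\le C\delta f(u+\delta D)$, so this is a density when $c_0$ is small. Its average over $D_a$ is $f$, so the errors are independent of the instruments. The density of $y_a-\beta^{(0)\prime}x_a=e_a+\delta D$ is $f$ times a factor within $C\delta g_a(D)\le1/2$ of one.

In both versions Assumptions~\ref{asm:bound} and~\ref{asm:iv} hold for small $c_0$, and playing arm $a$ contributes divergence at most $C\delta^2G_a^2$.

\emph{Step 3: information costs regret.} Suppose that the regret in instance 0 is at most $R=\rho T$. We claim that
\begin{equation}\label{eq:info}
I:=\sum_{t=1}^T\E_0\,G_{t,a_t}^2\le CT/\Lambda(\rho).
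\end{equation}
In (A), playing an arm with $x_a=0$ costs at least $2/5$ unless all features vanish, which has probability at most $s^K\le\rho$. So $I\le C\rho T/s^2$.

In (B), playing an arm with $x_a=0$ always costs at least $1/5$. Playing arm $K$ when $z_K=\iota_2$ costs at least $1/5$ unless all other features vanish. So $I\le5\rho T/s^2+Ts^{K-1}$.

In (C), some arm always has value 1, so $I\le4\rho T$. Each of these three bounds is at most $CT\rho^{1-2/\kappa}$.

In (D), let $\vartheta\in[2/5,3/5]$ be the second coordinate of the coefficient. Arms with $G_a>0$ have value $\vartheta D_a\le\vartheta$, and all other arms have value at least $\vartheta+1/5$. So $G_a^2$ is a function of the arm's value with Lipschitz constant at most $C\ell^{-2}s^{-3}$. A best arm $a^*$ has $G_{a^*}>0$ only if both arms do, and then it has the larger of two uniform doses. Hence
\[
\E G_{a^*}^2\le\frac1{4\ell^2}\int_0^1\frac{2D\,dD}{\max(D,s)^2}\le\frac1{2\ell}.
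\]
For every $t\le T$, comparing the arm played with $a^*$ gives
\begin{equation}\label{eq:infoD}
\sum_{t'\le t}\E\,G_{t',a_{t'}}^2\le\frac t{2\ell}+\frac{CR_T}{\ell^2s^3}.
\end{equation}
With $s^3=\rho$ this yields \eqref{eq:info}.

\emph{Step 4: conclusion.} By \eqref{eq:info}, the total divergence is at most $C\delta^2I\le Cc_0^2\le1/8$. Lemma~\ref{lem:two}(a) gives mean squared error at least $\delta^2/8$ in one instance, which proves Theorem~\ref{thm:frontier}(a).

With probability at least $r/4$, we have $x_1=2\iota_2$ and $x_2=\iota_1$. On this event, an arm with feature $2\iota_2$ has gap $\delta$ under $\beta^{(0)}$, and every other arm has gap at least $\delta$ under $\beta^{(1)}$. By Lemma~\ref{lem:two}(b), the two regrets sum to at least $cT\delta^{1+\alpha}$. Take $R=R_T^*$ and use \eqref{eq:fixed}. Either instance 0 has regret above $R_T^*$, or one of the two instances has regret at least $cR_T^*$. This proves Theorem~\ref{thm:minimax} unless $(\kappa,\alpha)=(2,1)$.

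\emph{Step 5: the case $(\kappa,\alpha)=(2,1)$.} Use design (D) with $r=1/4$ and $s=T^{-1/8}$, and replace the dose 2 by a uniform dose on $[3/2,5/2]$. Let $\beta_0=(1,\vartheta)'$ with $|\vartheta-1/2|\le s/10$, and let
\[
y_a=(1,\tfrac12)\,x_a+(\vartheta-\tfrac12)\,\E[D_a]\,G_a+\mathcal N(0,1).
\]
The assumptions hold as in Steps 1 and 2, and \eqref{eq:infoD} holds for every $\vartheta$. We may assume that $R_T\le(\log T)^2$ for every $\vartheta$. Note that $\ell\asymp\log T$.

The Fisher information about $\vartheta$ in the first $t$ rounds is $\E[D_a]^2$ times the left side of \eqref{eq:infoD}. For $t\ge\sqrt T$ it is at most $Ct/\ell$. Give $\vartheta$ the squared-cosine prior on its interval, whose own Fisher information is $C/s^2\le Ct/\ell$. The van Trees inequality \citep{gill1995} states that the Bayes squared error of any estimator is at least the reciprocal of the sum of the prior's information and the average information in the data. So the Bayes squared error after $t\ge\sqrt T$ rounds is at least $c\ell/t$.

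Given the first $t$ rounds, let $\pi(D)$ be the probability of playing arm 1 next when $x_1=D\iota_2$ and $x_2=\iota_1$. Put
\[
\hat D=\tfrac32+\int_{3/2}^{5/2}(1-\pi(D))\,dD .
\]
The correct rule plays arm 1 when $D>D^*=1/\vartheta$, and $D^*\in[3/2,5/2]$. The probability $q(D)\in[0,1]$ of a wrong choice therefore satisfies $\int_{3/2}^{5/2}q\ge|\hat D-D^*|$. Hence the conditional regret in round $t+1$ is at least
\[
\frac\vartheta{16}\int_{3/2}^{5/2}|D-D^*|\,q(D)\,dD\ge\frac\vartheta{64}(\hat D-D^*)^2\ge c\,(1/\hat D-\vartheta)^2 .
\]
Averaging over the prior and summing over $\sqrt T\le t<T$ gives regret at least $c(\log T)^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:clt}}]
Condition on the history up to the end of the pilot blocks of the last completed epoch. All bounds below are uniform in this history and in the instance. We have $MB\asymp T$ and $M^2\le1/\eta$, so $M/B\to0$ and $1/B=o(T^{-1/2})$.

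Put $\varphi=A_j(A_j'A_j)^{-1}\lambda$, $S_i=\hat\mu_i-\hat A_i\beta_0$, $\zeta_i=\varphi'S_i$ and $s^2=\E\zeta_i^2$. The $\zeta_i$ are i.i.d.\ with mean zero. We have $\|\varphi\|\le L$. Also $\E[(\varphi'z_j)x_j]=\lambda$, which implies $\E(\varphi'z_j)^2\ge L^{-2}$. Lemma~\ref{lem:block} and the bounds on the conditional moments of $e_j$ give
\[
s^2\asymp\frac1M\,\E\frac{(\varphi'z_j)^2}p\ge\frac cM,\qquad
\E\zeta_i^4\le\frac CM\,\E\frac{(\varphi'z_j)^4}p\le Cs^2 .
\]
Thus $\E\zeta_i^4/(Bs^4)\le CM/B\to0$. The Berry--Esseen and Chebyshev inequalities yield
\begin{equation}\label{eq:clt}
\frac{\sum_i\zeta_i}{s\sqrt B}\xrightarrow{d}\mathcal N(0,1),\qquad
\frac{\sum_i\zeta_i^2}{Bs^2}\xrightarrow{p}1 .
\end{equation}

Lemma~\ref{lem:V}(a) gives $V_j\le CM$, so $\E\|S_i\|^2+\E\|\hat A_i\|^2\le C$ by Lemma~\ref{lem:block}. Let $\bar S=B^{-1}\sum_iS_i$. By \eqref{eq:moments}, each of $\bar S$, $\hat A-A_j$, $\hat\varphi-\varphi$ and $\hat\beta_T-\beta_0$ is $O_p(B^{-1/2})$. With probability tending to one, $\hat A$ has full column rank and the constraint $\|\beta\|\le L$ is slack. Then
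\[
\lambda'(\hat\beta_T-\beta_0)=\hat\varphi'\bar S=B^{-1}\sum_i\zeta_i+O_p(1/B).
\]
Moreover,
\[
\hat\varphi'(\hat\mu_i-\hat A_i\hat\beta_T)=\zeta_i+(\hat\varphi-\varphi)'S_i-\hat\varphi'\hat A_i(\hat\beta_T-\beta_0).
\]
The triangle inequality in $\mathbb R^B$ gives $\hat\sigma=B^{-1}(\sum_i\zeta_i^2)^{1/2}+O_p(1/B)$. Both remainders are negligible relative to $s/\sqrt B\ge cT^{-1/2}$, so \eqref{eq:clt} proves normality. Finally $s^2/B\le CV_j/T$, and \eqref{eq:select} gives the bound on $\hat\sigma$.
\end{proof}

\subsection*{Appendix B. Auxiliary Lemmas}

\begin{lemma}\label{lem:V}
The maximum defining $p_j(v)$ exists, and the following hold.
\begin{itemize}
\item[(a)] We have $p_j(v)\ge\max\{\Pp(m_j\le v),\sqrt{\eta/(2L)}\}$, and $p_j(v)\downarrow\Pp(m_j\le v)$ as $\eta\downarrow0$. Hence $V$ is nonincreasing and $1\le V_j(\eta;b)\le\sqrt{2L/\eta}$.
\item[(b)] If $p_j(v)<u\le1$, then $Q_j(u)-v\ge\eta/p_j(v)^2$.
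\item[(c)] In classes I and II, $V(\eta)\le C\bar V(\eta)$. Here $\bar V(\eta)=\eta^{-(\kappa-2)/(2\kappa-2)}$ for $\kappa\ge3$, and $\bar V(\eta)=1+\log(1/\eta)$ for $\kappa=2$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $p\mapsto p^2(Q_j(p)-v)_+$ is nondecreasing and left-continuous. For $|v|\le L$, the only values we use, it is at most $2Lp^2$. It vanishes exactly when $p\le\Pp(m_j\le v)$. This proves existence and (a).

For (b), every $p\in(p_j(v),u]$ satisfies $Q_j(u)-v\ge Q_j(p)-v>\eta/p^2$. Let $p\downarrow p_j(v)$.

For (c), fix $b$ and let $F_a$ be the distribution function of $b'x_a$. In class I, $\Pp(m_1\le v)=F_1(v)^{K-1}$, and $F_1(b'x_1)$ stochastically dominates a uniform variable. By (a),
\[
V_1(\eta;b)\le\int_0^1\min\big(q^{1-K},\sqrt{2L/\eta}\big)\,dq\le C\bar V(\eta).
\]
In class II, put $s=\eta^{1/(2K)}$ and $v_a=\inf\{v:F_a(v)\ge s\}$, and let $j$ maximize $v_a$. Then $\Pp(b'x_j<v_j)\le s$, and $\Pp(m_j\le v)\ge s^{K-1}$ for $v\ge v_j$. By (a),
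\[
V_j(\eta;b)\le s\sqrt{2L/\eta}+s^{1-K}\le C\eta^{-(K-1)/(2K)}=C\bar V(\eta).\qedhere
\]
\end{proof}

The last lemma is Le Cam's two-point method in the form we use.

\begin{lemma}\label{lem:two}
Consider two instances with the same design and with coefficients $\beta^{(0)}$ and $\beta^{(1)}$. Suppose that, given the menu, the Kullback--Leibler divergence of the law of $y_a$ in instance 0 relative to its law in instance 1 is at most $J_a(w_a)$. If an algorithm satisfies $\sum_{t\le T}\E_0J_{a_t}(w_{t,a_t})\le1/8$, then:
\begin{itemize}
\item[(a)] every estimator has $\max_i\E_i\|\hat\beta-\beta^{(i)}\|^2\ge\|\beta^{(1)}-\beta^{(0)}\|^2/8$;
\item[(b)] the two regrets sum to at least $\frac34T\,\E\min_a\{\gap_a(\beta^{(0)})+\gap_a(\beta^{(1)})\}$.
\end{itemize}
\end{lemma}

\begin{proof}
By the chain rule, the divergence between the two laws of the history is at most $1/8$. By Pinsker's inequality, the histories up to any round, including the algorithm's randomness, can be coupled to agree with probability at least $3/4$.

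When the full histories agree, the two squared errors sum to at least $\|\beta^{(1)}-\beta^{(0)}\|^2/2$. This gives (a). For (b), couple the histories before round $t$ and present the same fresh menu in both instances. When the histories agree, the same arm is played, so the two gaps sum to at least the stated minimum. The menu is independent of the event of agreement. Summing over $t$ gives (b).
\end{proof}

\end{document}
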